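\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\mathbb H}
\newcommand{\xb}{\mathbf x}
\newcommand{\db}{\mathbf d}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Pc}{\mathcal P}
\newcommand{\MKL}{MKL-$L_{0/1}$-SVM}

\title{A Threshold at $C=2$ for the Consistency of the \MKL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
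\maketitle

\begin{abstract}
The \MKL\ of Zhu and Shi learns a convex combination of kernels and pays a fixed price $C$ for each margin violation. This paper asks what its global minimizers do with mislabeled data when the candidates are Gaussian kernels with dyadic bandwidths reaching below the spacing of the sample. In every dimension, the answer changes at $C=2$. For $C>2$ and small noise, the machine fits all but a vanishing fraction of the labels and is nevertheless Bayes consistent for every input density. For $C\ge4$ this holds at every noise level. For $0<C<2$ the machine is inconsistent under random label flips of arbitrarily small rate. Consistency returns when $C$ tends to zero slowly, so a range of harmful regularization separates two consistent regimes.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) receives data $(\xb_i,y_i)\in\R^n\times\{-1,1\}$, $i=1,\dots,m$, and predicts with the sign of a function $\tilde f=f+b$. Here $b\in\R$, and $f$ belongs to a reproducing kernel Hilbert space (RKHS). In a formulation that goes back to \citet{cortes}, one minimizes
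\begin{equation}\label{eq:svm}
\frac12\|f\|^2+C\,N(\tilde f),\qquad N(\tilde f):=\#\{i: y_i\tilde f(\xb_i)<1\}.
\end{equation}
The second term is the $(0,1)$ loss, or $L_{0/1}$ loss. Its attraction is that a mislabeled point can be given up at the price $C$, however far it lies on the wrong side. Optimality conditions, algorithms and duality for \eqref{eq:svm} have been developed by \citet{wang}, \citet{lin} and \citet{zhang}, among others. \citet{zhushi} combined the loss with multiple kernel learning (MKL) in the form of \citet{simplemkl}. Their \MKL\ minimizes \eqref{eq:svm} also over the convex combinations of a list of kernels.

Their experiments suggest a question. They use ten Gaussian kernels, some very narrow, and select $C$ between $2^{-2}$ and $2^8$. On three of their six data sets essentially every training point is reported to be a support vector \citep[Table~2]{zhushi}. Support vectors of this model lie on the margin, so in those runs almost no point was given up. \emph{When the kernel is learned, does the $(0,1)$ loss reject mislabeled points, and does the classifier approach the Bayes risk?}

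Existing theory does not decide this. \citet{brooks} proved consistency for the $(0,1)$ loss with a single suitable kernel. \citet{yingzhou} and \citet{yingcampbell} treated Gaussian kernels with learned bandwidths by uniform convergence. That method needs $\|f\|^2=o(m)$, whereas a fixed $C$ allows $\|f\|^2$ to be of order $m$. At the other end of the regularization path, kernel interpolation in fixed dimension is inconsistent for Laplace kernels of any bandwidth \citep{rakhlin}. \citet{medvedev} reach the same conclusion for Gaussian kernels under a universality ansatz. \citet{haas} obtain consistent interpolation in regression from the sum of a smooth and a spiky kernel, whose weights and widths are prescribed as functions of $m$. Finally, for minimum description length rules, which also count errors, the worst-case limiting risk grows as the regularization is weakened \citep{zhusrebro}.

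Our contributions are as follows. We let the list of kernels contain all dyadic bandwidths from $1/2$ down to below the sample spacing $m^{-1/n}$, and we study global minimizers as $m\to\infty$ with $n$ fixed.
\begin{itemize}
\item If $C>2$ and the noise is below a level depending only on $C$ and $n$, the machine gives up only $o(m)$ points. It is nevertheless Bayes consistent for every input density, and its clipped output converges to $\E[y\mid\xb]$. If $C\ge4$, no condition on the noise is needed (Theorem~\ref{thm:pos}).
\item If $0<C<2$, the machine is inconsistent for uniform inputs and random label flips of any sufficiently small positive rate (Theorem~\ref{thm:neg}).
\item If $C\to0$ and $mC\to\infty$, it is consistent again (Proposition~\ref{prop:small}, which uses standard arguments).
\end{itemize}
For small noise the threshold is therefore exactly $2$. This number is the cost $\frac12\cdot2^2$ of moving one function value from $1$ to $-1$ with a spike. Above it, spikes are cheaper than violations, and the kernel weight goes to bandwidths that are invisible at test points. Below it, weight goes to bandwidths of order $m^{-1/n}$, which fit accidental clusters of wrong labels. We know of no earlier analysis of this transition.

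Section~\ref{sec:prob} states the problem and makes three reductions. Section~\ref{sec:value} computes the optimal value above the threshold. Sections~\ref{sec:pos} and~\ref{sec:neg} prove consistency and inconsistency, and Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation}

The data are independent copies of $(\xb,y)\sim P$, and $P_X$ is the law of $\xb$. We put
\[
\mu(\xb)=\E[y\mid\xb],\qquad p=\tfrac12(1-|\mu|),\qquad v=1-\mu^2=4p(1-p),\qquad \bar v=\E v(\xb),
\]
and $\clip t=\max\{-1,\min\{1,t\}\}$. The risk is $\Rc(\tilde f)=P(\sign\tilde f(\xb)\ne y)$, where $\sign0=1$. Its minimum is $\Rc^*=\E p(\xb)$, and
\begin{equation}\label{eq:excess}
\Rc(\tilde f)-\Rc^*=\int|\mu|\,1\{\sign\tilde f\ne\sign\mu\}\,dP_X\le\|\clip\tilde f-\mu\|_{L^2(P_X)}.
\end{equation}
A tilde always means that the intercept $b$ has been added. The letters $c,c'$ denote positive constants independent of $m$, and $c_n$ depends only on $n$. Data-dependent choices are taken to be measurable.

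\section{Problem Formulation}\label{sec:prob}

\subsection{The \MKL\ with Dyadic Bandwidths}

The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The law $P_X$ has a Lebesgue density $\varrho$. The kernels are
\[
\kappa_\ell(\xb,\xb')=\exp\bigl(-|\xb-\xb'|^2/2\sigma_\ell^2\bigr),\qquad\sigma_\ell=2^{-\ell},\qquad\ell=1,\dots,L,
\]
where $L=L_m$ satisfies $m\sigma_L^n\to0$ and $L=o(m)$.
\end{assumption}

For example, $L=\lceil(2/n)\log_2m\rceil$ is admissible. We use two standard facts on the RKHS $\Hb_\ell$ of $\kappa_\ell$ \citep{steinwart,wendland}. It is dense in $L^2(P_X)$, and in terms of the unitary Fourier transform
\begin{equation}\label{eq:fourier}
\|f\|_{\Hb_\ell}^2=(2\pi\sigma_\ell^2)^{-n/2}\int|\hat f(\omega)|^2e^{\sigma_\ell^2|\omega|^2/2}\,d\omega .
\end{equation}
For $\db\in\R_+^L$ write $|\db|=\sum_\ell d_\ell$. The kernel $\sum_\ell d_\ell\kappa_\ell$ has the kernel matrix $\Kc(\db)=\sum_\ell d_\ell K_\ell$ on the sample. By \citet{aronszajn}, its squared norm is
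\[
\|f\|_\db^2=\min\Bigl\{\sum_\ell\|f_\ell\|_{\Hb_\ell}^2/d_\ell: f=\sum_\ell f_\ell\Bigr\},
\]
where $0/0=0$ and $t/0=\infty$ for $t>0$. We have $\sup|f|\le|\db|^{1/2}\|f\|_\db$. For every index set $I$, the minimizing decomposition satisfies
\begin{equation}\label{eq:cs}
\sum_{\ell\in I}\|f_\ell\|_{\Hb_\ell}\le\Bigl(\sum_{\ell\in I}d_\ell\Bigr)^{1/2}\|f\|_\db .
\end{equation}
With $\Delta=\{\db\in\R_+^L:|\db|=1\}$, the problem of \citet{zhushi} is
\begin{equation}\label{eq:mkl}
J_C^*=\inf_{f,\ \db\in\Delta,\ b\in\R}J_C(f,\db,b),\qquad J_C(f,\db,b)=\tfrac12\|f\|_\db^2+C\,N(\tilde f).
\end{equation}
We write $V_C(\db,b)=\min_fJ_C(f,\db,b)$. The constant classifiers show that $J_C^*\le Cm/2$.

\begin{definition}
A data-dependent choice of $(f,\db,b)$ is \emph{asymptotically optimal} if $J_C(f,\db,b)\le J_C^*+o_P(m)$.
\end{definition}

Every choice of a global minimizer has this property.

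\subsection{Three Reductions}

The first reduction allows us to treat $\db$ and $b$ as deterministic.

\begin{lemma}\label{lem:net}
There are numbers $\epsilon_m\to0$ and deterministic sets $\Nc_m\subset\Delta\times\R$ of size $e^{o(m)}$ with the following property. For every $(f,\db,b)$ with $\db\in\Delta$ and $\|f\|_\db\le m$, there is $(f',\db',b')$ with $(\db',b')\in\Nc_m$ such that
\[
\|f'\|_{\db'}^2\le(1+\epsilon_m)^3\|f\|_\db^2,\qquad N(\tilde f')\le N(\tilde f),\qquad\sup|\clip\tilde f'-\clip\tilde f|\le2\epsilon_m .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/\lceil m/L\rceil$. Increase the entries of $\db$ to multiples of $\epsilon/L$ with sum $1+\epsilon$, and divide by $1+\epsilon$ to get $\db'$. There are at most $\binom{m+3L}{L}=e^{o(m)}$ outcomes. Since $|f|\le m$, truncating $b$ to $[-m-1,m+1]$ changes neither $\clip\tilde f$ nor $N(\tilde f)$. Now take $f'=(1+\epsilon)f$, and take $b'\in\epsilon\mathbb Z$ within $\epsilon$ of $(1+\epsilon)b$. There are $O(m^2)$ possible values of $b'$.
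\end{proof}

If replacing one observation changes $Z$ by at most $c$, then $\Pr(|Z-\E Z|>t)\le2e^{-2t^2/mc^2}$ \citep{mcdiarmid}. Hence any deterministic family of $e^{o(m)}$ such variables satisfies
\begin{equation}\label{eq:conc}
\E\max_\alpha|Z_\alpha-\E Z_\alpha|=o(m).
\end{equation}
This applies to $J_C^*$, to $V_C(\db,b)$, and to any infimum of $J_C$ over a deterministic class. The second reduction is a uniform law of large numbers.

\begin{lemma}\label{lem:ulln}
Let $\Psi$ be bounded and Lipschitz. Let $(g,\db,b)$ depend on the data, with $(\db,b)$ in a deterministic subset of $\R_+^L\times\R$ of size $e^{o(m)}$, and with $|\db|\,\|g\|_\db^2=o_P(m)$. Then
\[
\sum_i\Psi(y_i\tilde g(\xb_i))=m\int\Psi(y\tilde g(\xb))\,dP+o_P(m).
\]
\end{lemma}

\begin{proof}
Choose $\eta_m\to0$ such that $|\db|\,\|g\|_\db^2\le\eta_mm$ with probability tending to one. Fix $(\db,b)$. Over the ball so defined, independent random signs $\varepsilon_i$ give $\E\sup_g|\sum_i\varepsilon_ig(\xb_i)|\le\sqrt{\eta_m}\,m$. By symmetrization and contraction \citep{ledoux}, the largest deviation over the ball has mean $O(\sqrt{\eta_m}\,m+\sqrt m)$. Now apply \eqref{eq:conc}.
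\end{proof}

The third reduction removes the narrow kernels. Given positive numbers $a_m\to0$, call $\ell$ \emph{narrow} if $m\sigma_\ell^n\le a_m$. Split $\db=\db^0+\db^1$ into its narrow and its remaining entries, and put $w=|\db^0|$. Accordingly $f=h+g$, with $\|f\|_\db^2=\|h\|_{\db^0}^2+\|g\|_{\db^1}^2$. Define
\begin{equation}\label{eq:F}
\psi_w(t)=\min\Bigl\{C,\frac{(1-t)_+^2}{2w}\Bigr\},\qquad F(g,\db,b)=\tfrac12\|g\|_{\db^1}^2+\sum_i\psi_w(y_i\tilde g(\xb_i)).
\end{equation}
The function $\psi_w$ is the Moreau envelope belonging to the $L_{0/1}$ proximal operator of \citet{wang}. That a narrow kernel acts as a ridge is the idea behind the construction of \citet{haas}.

\begin{lemma}\label{lem:narrow}
There is a random variable $\Xi_m\ge0$ with $\E\Xi_m=o(m)$ such that, for all $(f,\db,b)$,
\[
J_C^*-\Xi_m\le F(g,\db,b)\le J_C(f,\db,b)+\Xi_m .
\]
Moreover, $\int h^2d\xb\le(2\pi)^{n/2}(a_m/m)\|h\|_{\db^0}^2$.
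\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:fourier} and \eqref{eq:cs}. If $w=0$ then $F=J_C$, so let $w>0$.

Put $\tau=(a_m/m)^{1/n}$ and $s_i=\sum_{j\ne i}e^{-|\xb_i-\xb_j|^2/2\tau^2}$. Then $\E[s_i\mid\xb_i]\le(2\pi)^{n/2}a_m\varrho_\tau(\xb_i)$, where the Gaussian mollification $\varrho_\tau$ tends to $\varrho$ in $L^1$. Thus $s_i\to0$ in probability. So there are $\delta_m\to0$, at most $1/2$, such that $I=\{i:s_i\le\delta_m\}$ has expected size $m-o(m)$.

By Gershgorin's theorem, the eigenvalues of the submatrix of $\Kc(\db^0)$ on $I$ lie between $(1-\delta_m)w$ and $(1+\delta_m)w$. Therefore $\sum_{i\in I}h(\xb_i)^2\le(1+\delta_m)w\|h\|_{\db^0}^2$. Conversely, any values $z_i$, $i\in I$, are interpolated by a function of squared $\db^0$-norm at most $\sum z_i^2/((1-\delta_m)w)$. Since
\[
\psi_w(t)=\min_z\bigl\{z^2/2w+C\,1\{t+z<1\}\bigr\},
\]
both inequalities hold with $\Xi_m=C(m-|I|)+2C\delta_mm$.
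\end{proof}

\section{The Optimal Value}\label{sec:value}

The main obstacle above the threshold is that the set of violated constraints depends on the labels. In the first two subsections we obtain lower bounds that allow for this, for an arbitrary kernel matrix.

Let $S$ be a finite set, and let $y_i\in\{-1,1\}$, $i\in S$, be independent with means $\mu_i$. Define $p_i$ and $v_i$ from $\mu_i$ as before. If $K$ is the Gram matrix of Euclidean vectors $\phi_i$, put
\[
W_C(K)=\inf_{t\in\R^S}\E\min_u\Bigl[\tfrac12\|u\|^2+C\,\#\{i:y_i(t_i+\langle u,\phi_i\rangle)<1\}\Bigr].
\]
This quantity is nondecreasing in $C$. It is nonincreasing in $K$ for the semidefinite order, because the least cost $\frac12\|u\|^2$ of the values $z_i=\langle u,\phi_i\rangle$ is $\sup_\alpha(\alpha^\top z-\frac12\alpha^\top K\alpha)$. Conditionally on the inputs, the mean of $V_C(\db,b)$ is at least $W_C(\Kc(\db))$.

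\subsection{Deleting One Point}

The next proof adapts the two-point comparison that underlies the contraction principle \citep{ledoux}.

\begin{lemma}\label{lem:delete}
Let $w\in[0,1]$. Suppose that $K-we_je_j^\top\succeq0$ and $Cp_j\ge v_j(1-w/2)$. If $K_{-j}$ is $K$ without row and column $j$, then
\[
W_C(K)\ge W_C(K_{-j})+v_j(1-K_{jj}/2).
\]
\end{lemma}

\begin{proof}
Represent $K-we_je_j^\top$ by vectors $\phi_i$, $i\ne j$, and $\phi$. After adding one coordinate $z$, the score of point $j$ is $t_j+\langle u,\phi\rangle+\sqrt w\,z$ and the penalty is $\frac12\|u\|^2+\frac12z^2$.

Fix $t$ and all labels but $y_j$. Let $\Phi(u)$ be $\frac12\|u\|^2$ plus the loss of the other points. Let $(U,Z)$ be a minimizer of the full objective and $V$ its value, both viewed as functions of $y_j$. Write $\E_j$ for the mean over $y_j$, and put
\[
\xi=y_j-\mu_j,\qquad\Gamma=\E_j\min_u[\Phi(u)-\xi\langle u,\phi\rangle].
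\]
We claim that $\E_jV\ge\Gamma+v_j(1-w/2)$.

\emph{Case 1: constraint $j$ is violated for some value of $y_j$.} Since $\E_j\xi=0$, we have $\Gamma\le\min\Phi$. Hence $\E_jV\ge\Gamma+Cp_j$, which suffices.

\emph{Case 2: it holds for both values.} Since $y_j\xi\ge0$, we have $\xi(t_j+\langle U,\phi\rangle+\sqrt wZ)\ge\xi y_j$. Taking means gives $\E_j\,\xi(\langle U,\phi\rangle+\sqrt wZ)\ge v_j$. Also $\frac12Z^2\ge\sqrt w\,\xi Z-\frac12w\xi^2$. Therefore
\[
\E_jV\ge\E_j[\Phi(U)-\xi\langle U,\phi\rangle]+v_j-\tfrac12wv_j\ge\Gamma+v_j(1-w/2).
\]

This proves the claim. Now $\frac12\|u\|^2-\xi\langle u,\phi\rangle=\frac12\|u-\xi\phi\|^2-\frac12\xi^2(K_{jj}-w)$. Translating $u$ by $\xi\phi$ only changes the offsets $t_i$, and $\xi$ is independent of the other labels. Thus $\E\Gamma\ge W_C(K_{-j})-\frac12v_j(K_{jj}-w)$, and the lemma follows.
\end{proof}

With $w=0$ the hypothesis holds when $C\ge4(1-p_j)$. With $w$ near $1$ it holds for $C$ slightly above $2$. The remaining points need a different argument.

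\subsection{Correlated Pairs}

For $B\subset S$ and $h\in\R^B$, let
\[
D_B(h,y_B)=\inf\bigl\{\tfrac12\|u\|^2:y_i(h_i+\langle u,\phi_i\rangle)\ge1\text{ for all }i\in B\bigr\}\in[0,\infty].
\]
The following lemma combines the projection step of \citet{crammer} with exponential weights over copies of an online learner, as in \citet{bendavid}.

\begin{lemma}\label{lem:blocks}
Partition $S$ into blocks. Suppose that $\beta>0$ and real functions $\theta_B(y_B)$ satisfy
\begin{equation}\label{eq:block}
\E\Bigl[e^{\beta\theta_B(y_B)}\min\bigl\{1,\ e^{-\beta D_B(h,y_B)}+e^{-\beta C}\bigr\}\Bigr]\le1
\end{equation}
for every block $B$ and every $h\in\R^B$. Then $W_C(K)\ge\sum_B\E\theta_B$.
\end{lemma}

\begin{proof}
Fix $t$ and order the blocks. Let $\Phi_k(u)$ be $\frac12\|u\|^2$ plus the loss of the first $k$ blocks. We construct a finite list $\mathcal T_k$ of pairs $(z,a)$, determined by the labels of those blocks, such that
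\begin{equation}\label{eq:list}
\Phi_k(u)\ge\min_{(z,a)\in\mathcal T_k}\bigl[a+\tfrac12\|u-z\|^2\bigr]\quad\text{for all }u.
\end{equation}
Start with the single pair $(0,0)$. For $(z,a)\in\mathcal T_{k-1}$, let $z'$ be the projection of $z$ onto the polyhedron where all constraints of the $k$-th block $B$ hold. Then $D:=\frac12\|z'-z\|^2$ equals $D_B(h,y_B)$ for $h_i=t_i+\langle z,\phi_i\rangle$. If $e^{-\beta D}+e^{-\beta C}\ge1$, keep the pair. Otherwise replace it by $(z',a+D)$ and $(z,a+C)$. If the polyhedron is empty, then $D=\infty$ and the first of these is omitted.

A point $u$ of the polyhedron satisfies $\frac12\|u-z\|^2\ge D+\frac12\|u-z'\|^2$, and any other point pays at least $C$. So \eqref{eq:list} is preserved.

Put $Z_k=\sum_{\mathcal T_k}e^{-\beta a}$. By \eqref{eq:block}, the product of $Z_k$ with the first $k$ factors $e^{\beta\theta_B}$ is a supermartingale starting at $1$. For the last $k$, Jensen's inequality gives $\E\log Z_k\le-\beta\sum_B\E\theta_B$. Finally, \eqref{eq:list} gives $\min\Phi_k\ge-\beta^{-1}\log Z_k$.
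\end{proof}

\begin{lemma}\label{lem:pairs}
Let $\rho\in(0,\frac12]$, and let $\Pc$ be a family of disjoint pairs $\{i,j\}\subset S$ with $K_{ij}\ge\rho$.
\begin{enumerate}
\item[(1)] Suppose that $K$ has unit diagonal and that $p_i\ge\underline p>0$ for all paired points. There are $C_1,c>0$, depending only on $\rho$ and $\underline p$, such that $W_{C_1}(K)\ge\frac12\sum_iv_i+c|\Pc|$.
\item[(2)] Let $C>2$, let $\beta$ be sufficiently large in terms of $C$ and $\rho$, and put $\delta=\beta^{-2}$. There is $p_0>0$, depending only on $\beta$, with the following property. If $K_{ii}\le1+\delta$ and $p_i\le p_0$ for all $i$, and $\mu_i=\mu_j$ in each pair, then
\[
W_C(K)\ge\Bigl(\frac12-2\delta\Bigr)\sum_iv_i+\frac1{4\beta}\sum_{\{i,j\}\in\Pc}v_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We shall take $C_1\ge4$, so Lemma~\ref{lem:delete} with $w=0$ deletes each unpaired point with a contribution $v_i/2$. For a pair $B=\{i,j\}$ put
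\[
r=\min\{\rho,\underline p\},\qquad\xi_i=y_i-\mu_i,\qquad\alpha=(\xi_i-r\xi_j,\ \xi_j-r\xi_i).
\]
Since $y_i\xi_i\ge2\underline p$ and $|\xi_j|\le2$, we have $y_i\alpha_i\ge0$, and likewise for $j$. Weak duality gives $D_B\ge\alpha^\top(y_B-h)-\frac12\alpha^\top K_{BB}\alpha$. As $\E\alpha=0$,
\[
\E D_B\ge(v_i+v_j)\bigl(\tfrac12+rK_{ij}-\tfrac12r^2\bigr)\ge\tfrac12(v_i+v_j)(1+r^2)=:\Gamma .
\]
Here $\Gamma\le2$, and each label pattern has probability at least $\underline p^2$. Hence $\E\min\{D_B,M\}\ge\Gamma$ for $M=2/\underline p^2$, and so $\E e^{-\beta D_B}\le1-\beta\Gamma+\beta^2M^2/2$.

Take $\beta=\underline p\,r^2/M^2$, and take $C_1\ge4$ with $e^{-\beta C_1}\le\beta^2M^2/2$. Then \eqref{eq:block} holds for the constant $\theta_B=\Gamma-\beta M^2$. Since $v_i,v_j\ge2\underline p$, this constant is at least $\frac12(v_i+v_j)+\underline p\,r^2$.

(2) The blocks are the pairs and the remaining singletons. By symmetry we may check \eqref{eq:block} for a block with $\mu_i>0$. Call the label $-1$ a flip, and put $z_i=(1-h_i)/2$. The constraint of point $i$ is
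\[
\langle u,\phi_i\rangle\ge2z_i\ \text{ without a flip},\qquad\langle u,\phi_i\rangle\le-2(1-z_i)\ \text{ with a flip}.
\]
If the block has exactly one flip, let $\theta_B=2-7\delta$ for a singleton and $\theta_B=2+1/(2\beta)$ for a pair. Otherwise let $\theta_B=0$. Then $\E\theta_B\ge(\frac12-2\delta)v_i$ for a singleton, and $\E\theta_B=v_i+v_i/(4\beta)$ for a pair. It remains to verify \eqref{eq:block}.

\emph{Case 1: some $z_i>\delta$.} Without flips, $D_B\ge2\delta^2/(1+\delta)\ge\delta^2$. The left side of \eqref{eq:block} is thus at most $\exp(-\beta^{-3})+e^{-2\beta}+2p_0e^{3\beta}$. The first two terms sum to less than $1$ for large $\beta$, and we choose $p_0$ so that the total is at most $1$.

\emph{Case 2: all $z_i\le\delta$.} The integrand is at most $1$ when $\theta_B=0$. In the presence of a flip, $D_B\ge2(1-\delta)^2/(1+\delta)\ge2-6\delta$. For a flipped singleton the integrand is therefore at most $e^{-1/\beta}+e^{-\beta(C-2)}$, which is at most $1$ for large $\beta$.

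For a pair, say $z_i\le z_j$. If only $i$ is flipped, then $\phi=\frac\rho2\phi_j-\phi_i$ satisfies
\[
\langle u,\phi\rangle\ge\rho z_j+2(1-z_i)\ge2(1-\delta),\qquad\|\phi\|^2\le1+\delta-\rho^2/2 .
\]
So $D_B\ge2+\rho^2/2$ for large $\beta$. The two patterns with one flip are equally likely, and their integrands sum to at most
\[
e^{1/2}\bigl(e^{6/\beta}+e^{-\beta\rho^2/2}+2e^{-\beta(C-2)}\bigr).
\]
This is less than $2$ for large $\beta$.
\end{proof}

\subsection{The Limit of the Optimal Value}

\begin{proposition}\label{prop:value}
For every $C_0>2$ there is $p_0=p_0(C_0,n)>0$ with the following property. Let $C\ge C_0$, and suppose that almost every $\xb$ satisfies $p(\xb)\le p_0$ or $4(1-p(\xb))\le C$. Then $J_C^*=m\bar v/2+o_P(m)$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Fix $g\in\Hb_1$. Apply Lemma~\ref{lem:narrow} with $a_m=m\sigma_L^n$, $d_1=m^{-1/2}$, $d_L=1-d_1$ and $b=0$. This gives
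\[
J_C^*\le\frac{\sqrt m}2\|g\|_{\Hb_1}^2+\frac1{2d_L}\sum_i(y_i-g(\xb_i))^2+\Xi_m=\frac m2\bigl(\bar v+\|g-\mu\|^2_{L^2(P_X)}\bigr)+o_P(m).
\]
The last norm can be made arbitrarily small.

\emph{Reduction of the lower bound.} By \eqref{eq:conc} it suffices to prove $\liminf\E J_C^*/m\ge\bar v/2$. Both sides are Lipschitz in $P$ for the total variation distance. For the left side this follows by coupling. For the right side it follows from $\bar v=\int4\varrho_+\varrho_-/(\varrho_++\varrho_-)$, where $\varrho_\pm=\varrho(1\pm\mu)/2$.

Approximate $\varrho$ and $\mu$ by step functions, using only values of $\mu$ that obey the hypothesis. We may then assume that $P_X$ lives on finitely many disjoint closed cubes $U$, on each of which $\varrho=\varrho_U>0$ and $\mu$ are constant. By Lemma~\ref{lem:net} and \eqref{eq:conc}, it is enough to show that
\begin{equation}\label{eq:goal}
\E W_C(\Kc(\db))\ge m\bar v/2-o(m)\quad\text{uniformly in }\db\in\Delta .
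\end{equation}

\emph{Choice of constants.} Put $\gamma=\min\{\frac12,\frac{C_0}2-1\}$ and $\rho=\gamma/2$. Let $A\ge1$ be large in terms of $C_0$ and $n$. Put $\beta=A^{n+1}$ and $\delta=\beta^{-2}$, and take $p_0$ from Lemma~\ref{lem:pairs}(2) for $C_0$. Gaussian tails decay faster than any power, so for large $A$
\begin{equation}\label{eq:tails}
\int_{|z|>A}e^{-|z|^2/2}dz\le\delta,\qquad\sum_{z\in Z}e^{-|z|^2/2}\le\delta .
\end{equation}
Here $Z$ is any set whose points are more than $A$ away from each other and from the origin.

\emph{A bound for fixed inputs.} Lemma~\ref{lem:delete} with $w=0$ deletes each point with $p_i>p_0$, with a contribution $v_i/2$. Let $S$ be the set of remaining points, and let $K$ be their kernel matrix.

Let $\ell_*$ be the first index with $d_1+\dots+d_{\ell_*}\ge\gamma$. Put $\sigma=\sigma_{\ell_*}$ and $K'=\sum_{\ell\ge\ell_*}d_\ell K_\ell$, restricted to $S$. Then
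\[
K'_{ii}\ge1-\gamma,\qquad0\le K'_{ij}\le e^{-|\xb_i-\xb_j|^2/2\sigma^2},\qquad K_{ij}\ge\rho\ \text{ if }|\xb_i-\xb_j|\le\sigma .
\]
Put $m_U=mP_X(U)$ and $\lambda_U=\min\{1,m\varrho_U\sigma^n\}$. Let $G$ consist of the points of $S$ that lie in a cube with $\lambda_U<1$ and have no other sample point within distance $A\sigma$. Divide each $U$ into the fewest congruent subcubes of diameter at most $\sigma$. Form $\Pc$ by pairing as many points of $S$ as possible inside each subcube. No paired point is in $G$.

Define
\[
\hat K=K+\sum K'_{ij}(e_i-e_j)(e_i-e_j)^\top\succeq K,
\]
where the sum runs over the unordered pairs in $S$ that meet $G$. Write $\hat K_{ii}=1+s_i$. For $i\in G$ we have $s_i=\sum_{j\ne i}K'_{ij}$. For $i\notin G$ we have $s_i=\sum_{j\in G}K'_{ij}\le\delta$ by \eqref{eq:tails}.

The added terms cancel the off-diagonal entries of $K'$ in the rows of $G$. Hence $\hat K-(1-\gamma)e_je_j^\top\succeq0$ for $j\in G$, and this passes to principal submatrices. Since $C_0\ge2(1+\gamma)$, Lemma~\ref{lem:delete} with $w=1-\gamma$ deletes the points of $G$ one after another. Lemma~\ref{lem:pairs}(2) applies to what is left. Thus
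\begin{equation}\label{eq:three}
W_C(K)\ge W_{C_0}(\hat K)\ge\frac12\sum_{i\in S}v_i-\frac12\sum_{i\in G}v_is_i-2\delta\sum_{i\in S\setminus G}v_i+\frac1{4\beta}\sum_{\{i,j\}\in\Pc}v_i .
\end{equation}

\emph{Averaging over the inputs.} Fix a cube $U$ on which $p\le p_0$. The following estimates hold for large $m$, uniformly in $\db$.

A subcube is either $U$ itself or has side at least $\sigma/(2\sqrt n)$. So a point of $U$ shares its subcube with probability at least a dimensional constant times $\lambda_U$. At least two thirds of such points are paired. The expected number of pairs in $U$ is therefore at least $c_nm_U\lambda_U$.

If $\lambda_U<1$, then $\sigma=O(m^{-1/n})$, while the other cubes are at a fixed positive distance. A union bound and \eqref{eq:tails} give
\[
\E\,\#\{i\notin G:\xb_i\in U\}\le(2A)^nm_U\lambda_U,\qquad\E\sum_{i\in G,\ \xb_i\in U}s_i\le\delta m_U\lambda_U+o(m).
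\]
Both bounds are trivial if $\lambda_U=1$. With $v_U$ the value of $v$ on $U$, the expected contribution of $U$ to the last three terms of \eqref{eq:three} is at least
\[
v_Um_U\lambda_U\Bigl[\frac{c_n}{4\beta}-\frac{\frac12+2(2A)^n}{\beta^2}\Bigr]-o(m).
\]
The bracket is positive for large $A$, because $\beta=A^{n+1}$. This proves \eqref{eq:goal}.
\end{proof}

\section{Consistency Theory}\label{sec:pos}

\subsection{Above the Threshold}

\begin{theorem}\label{thm:pos}
For every $C>2$ there is $p_*=p_*(C,n)>0$, equal to $1/2$ when $C\ge4$, with the following property. If $p(\xb)\le p_*$ almost surely, then every asymptotically optimal choice of $(f,\db,b)$ satisfies
\[
N(\tilde f)/m\to0,\qquad\|\clip\tilde f-\mu\|_{L^2(P_X)}\to0,\qquad\Rc(\tilde f)\to\Rc^*
\]
in probability.
\end{theorem}

\begin{proof}
We have $\|f\|_\db^2=O_P(m)$. If $C<4$, put $C'=1+C/2$ and $p_*=p_0(C',n)$. If $C\ge4$, put $C'=\max\{3,4(1-p_0(3,n))\}$. In both cases $C'<C$, and Proposition~\ref{prop:value} applies to $C$ and to $C'$. Hence
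\[
(C-C')N(\tilde f)\le J_C(f,\db,b)-J_{C'}^*=o_P(m).
\]
This is the first claim. The triple supplied by Lemma~\ref{lem:net} is again asymptotically optimal, so from now on we assume that $(\db,b)\in\Nc_m$. For every fixed $C_1$ we have
\begin{equation}\label{eq:allC}
J_{C_1}(f,\db,b)=m\bar v/2+o_P(m).
\end{equation}
Put $\Psi(t)=\frac12(1-\clip t)^2$. Every function $u$ satisfies
\begin{equation}\label{eq:square}
\int\Psi(yu(\xb))\,dP=\tfrac12\bar v+\tfrac12\|\clip u-\mu\|_{L^2(P_X)}^2 .
\end{equation}

\emph{Case 1: $\bar v=0$.} Then $\|f\|_\db^2=o_P(m)$ and $\sum_i\Psi(y_i\tilde f(\xb_i))\le2N(\tilde f)=o_P(m)$. Lemma~\ref{lem:ulln} and \eqref{eq:square} give the second claim.

\emph{Case 2: $\bar v>0$.} We first locate the kernel weights. Fix $a,\epsilon\in(0,1)$. Let $\Nc_m'$ consist of the elements of $\Nc_m$ that put weight at least $\epsilon$ on $\{\ell:m\sigma_\ell^n>a\}$. For such weights, $\Kc(\db)_{ij}\ge\epsilon/2$ whenever $|\xb_i-\xb_j|\le(a/m)^{1/n}$.

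Choose a bounded set of positive mass on which $p\ge\underline p>0$. Cut it into $O(m)$ cells of diameter at most $(a/m)^{1/n}$. For small $c$, the cells of mass at least $c/m$ carry at least half of its mass. A sample point in such a cell has a companion there with probability bounded below. Pairing inside the cells therefore yields at least $c'm$ disjoint pairs on average. By Lemma~\ref{lem:pairs}(1) and \eqref{eq:conc}, there are $C_1$ and $c$ such that
\[
\min_{\Nc_m'}V_{C_1}\ge m\bar v/2+cm-o_P(m).
\]
In view of \eqref{eq:allC}, the probability that $(\db,b)\in\Nc_m'$ tends to zero.

By a diagonal argument there are $a_m\to0$ for which $|\db^1|\to0$ in probability. Split $f=h+g$ accordingly. Since $w\le1$ and $C>2$, we have $\psi_w\ge\Psi$. Lemma~\ref{lem:narrow} gives
\[
\sum_i\Psi(y_i\tilde g(\xb_i))\le m\bar v/2+o_P(m).
\]
Lemma~\ref{lem:ulln} applies to $(g,\db^1,b)$, so \eqref{eq:square} shows that $\clip\tilde g\to\mu$ in $L^2(P_X)$, in probability. Also $\int h^2d\xb\to0$ in probability by Lemma~\ref{lem:narrow}. As $P_X$ has a density, the second claim follows.

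The third claim follows from \eqref{eq:excess}.
\end{proof}

\begin{remark}
In the presence of noise, the proof shows that almost all weight goes to bandwidths $o(m^{-1/n})$, while the vanishing remainder and the intercept make the prediction. Problem \eqref{eq:mkl} thus finds by itself a spiky-smooth decomposition of the kind that \citet{haas} prescribe.
\end{remark}

\subsection{A Vanishing Parameter}

For comparison we record the classical regime, where the usual uniform convergence argument applies; compare \citet{yingzhou} and \citet{brooks}.

\begin{proposition}\label{prop:small}
If $C=C_m\to0$ and $mC_m\to\infty$, then global minimizers of \eqref{eq:mkl} satisfy $\Rc(\tilde f)\to\Rc^*$ in probability.
\end{proposition}

\begin{proof}
We have $\|f\|_\db^2\le C_mm=o(m)$. Every $g\in\Hb_1$ gives $N(\tilde f)\le N(g)+\|g\|_{\Hb_1}^2/(2C_m)$. Taking $g$ close to $2\sign\mu$ in $L^2(P_X)$, we obtain $N(\tilde f)\le m\Rc^*+o_P(m)$. Apply Lemmas~\ref{lem:net} and~\ref{lem:ulln} with $\Psi(t)=\frac12(1-\clip t)\le1\{t<1\}$. They yield $\int(|\mu|-\mu\clip\tilde f)\,dP_X=o_P(1)$. This integral is at least $\Rc(\tilde f)-\Rc^*$.
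\end{proof}

\section{Inconsistency Below the Threshold}\label{sec:neg}

In this section we work with random label flips.

\begin{assumption}\label{ass:flip}
The input is uniform on $\Omega=[0,1]^n$. The clean label $y^*:\Omega\to\{-1,1\}$ is continuous almost everywhere. It is flipped, independently of $\xb$, with a constant probability $p\in(0,\frac12)$. Finally, $0<C\le2(1-p)$.
\end{assumption}

For any $C\in(0,2)$ the last condition holds for all small $p$. The clean label may be constant.

\subsection{The Gain from Clusters}

Giving up all flipped points costs about $Cpm$. The machine can do better.

\begin{lemma}\label{lem:gain}
Under Assumption~\ref{ass:flip} there is $c_1>0$ such that $\E J_C^*\le(Cp-c_1)m$ for large $m$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $2^{-n}<m\sigma_\ell^n\le1$. Tile $\R^n$ by cubes of side $A\sigma_\ell$. Take $A\ge2$ so large that, for every $\xb$, the sum of $\kappa_\ell(\xb,z)$ over the centers $z$ of the other tiles is at most $1/16$.

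Fix an integer $k\ge69/C$. Call a tile favorable if it contains exactly $k$ sample points, all flipped, all with the same label $y_z$, and all within $\sigma_\ell$ of its center $z$. One clean class fills at least half of that ball. So each tile inside $\Omega$ is favorable with probability bounded below, and the number $M$ of favorable tiles has $\E M\ge cm$.

Choose $g\in\Hb_1$ with $|g-2y^*|\le\frac12$ on $\Omega$ outside a set of volume at most $c/(2C)$. Take $b=0$, $d_1=d_\ell=\frac12$, and
\[
f=g+8\sum_{z\text{ favorable}}y_z\,\kappa_\ell(\cdot,z).
\]
Then $\frac12\|f\|_\db^2\le\|g\|_{\Hb_1}^2+68M$. Outside the exceptional set, an unflipped point has margin at least $\frac32-\frac12=1$. A point of a favorable tile outside that set has margin at least $-\frac52+4-\frac12=1$. Hence
\[
\E J_C^*\le\|g\|_{\Hb_1}^2+Cpm-(Ck-68)\,\E M+cm/2\le\|g\|_{\Hb_1}^2+(Cp-c/2)m.\qedhere
\]
\end{proof}

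This does not yet prove inconsistency. A minimizer might lower $y^*\tilde f$ near a cluster without changing its sign, and finish the fit with spikes. To exclude this, we need to control functions of norm $O(\sqrt m)$ near the sample points.

\subsection{Regularity at the Scale of the Sample}

Wide kernels can produce very steep functions of norm $O(\sqrt m)$. The next lemma will show that clipping removes most of the steep part.

\begin{lemma}\label{lem:poly}
For $\delta\in(0,1)$ there are $T$ and $s_0$, depending only on $\delta$ and $n$, with the following property. Cut $\Omega$ into cubes $Q$ of side $s\le s_0$. Let $u$ be smooth, and suppose that the average of $\sup_Q|s^n\nabla^nu|^2$ over the cubes is at most $M^2$, where $M\ge1$. Then on all but a fraction $\delta$ of the cubes, either $|u|>2$ throughout or $s|\nabla u|\le TM$ throughout.
\end{lemma}

\begin{proof}
Rescale so that the cubes have side $1$, and group them into boxes of side $k$. With $s_0=\delta/(3nk)$, at most a fraction $\delta/3$ is left over. By Markov's inequality, at most another fraction $\delta/3$ lies in boxes on which $\sup|\nabla^nu|^2>3k^nM^2/\delta$.

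On each remaining box, Taylor's theorem gives a polynomial $q$ of degree less than $n$ with
\[
|u-q|+|\nabla(u-q)|\le T_0M,\qquad T_0=T_0(k,\delta,n).
\]
Let $H$ be the supremum of $|q|$ on the box. Equivalence of norms on polynomials gives $|\nabla q|\le c_nH/k$ there. If $H\le k(T_0+2)M$, the gradient bound holds on the whole box with $T=c_n(T_0+2)+T_0$.

Otherwise, every cube containing a point with $|u|\le2$ lies in the set $\{|q|\le(1+\sqrt n\,c_n)H/k\}$. The relative volume of this set in the box tends to zero as $k\to\infty$, uniformly in $q$. Indeed, the polynomials of degree less than $n$ with supremum norm $1$ on the unit cube form a compact set, and each has a null zero set. We fix $k$ so that this relative volume is at most $\delta/3$.
\end{proof}

Let $\Bc_i(r)$ be the ball of radius $rm^{-1/n}$ about $\xb_i$. For a deterministic sequence of weights $\db^1$ with $|\db^1|\le1$, define
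\[
\omega(a)=\limsup_m\sum_{\ell:\,m\sigma_\ell^n\le a}d^1_\ell,\qquad
O_m(r)=\frac1m\,\E\sup_{g,b}\sum_i\sup_{\xb\in\Bc_i(r)}|\clip\tilde g(\xb)-\clip\tilde g(\xb_i)|,
\]
where the outer supremum is over $\|g\|_{\db^1}^2\le4m$ and $b\in\R$.

\begin{lemma}\label{lem:flat}
Let the input be uniform on $\Omega$.
\begin{enumerate}
\item[(1)] If $\omega(a)\to0$ as $a\to0$, then $\lim_{r\to0}\limsup_mO_m(r)=0$.
\item[(2)] If $\omega(a)=0$ for every $a$, then $O_m(r)\to0$ for every $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\Hb_\ell$, $j\in\{0,n\}$ and a grid of side $s$, we have
\begin{equation}\label{eq:sob}
\sum_Q\sup_Q|\nabla^ju|^2\le c_n\sigma_\ell^{-2j}(1+\sigma_\ell/s)^n\|u\|_{\Hb_\ell}^2 .
\end{equation}
For $s=\sigma_\ell$ this follows from scaling, the Sobolev embedding on each cube, and \eqref{eq:fourier}. The general case follows because a cube of side $\sigma_\ell$ meets at most $(2+\sigma_\ell/s)^n$ cubes of side $s$.

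Fix $\delta\in(0,1)$, $a>0$ and $\lambda\ge1$. Cut $\Omega$ into cubes of side $s=1/\lceil(m/\lambda)^{1/n}\rceil$, so that $ms^n\to\lambda$. Write $g=g_1+g_2$, where $g_1$ collects the components with $m\sigma_\ell^n\le a$. By \eqref{eq:sob}, Minkowski's inequality and \eqref{eq:cs}, for large $m$,
\[
s^n\sum_Q\sup_Q|g_1|^2\le c_n(\lambda+a)\omega(a)+o(1),\qquad
s^n\sum_Q\sup_Q|s^n\nabla^ng_2|^2\le c_n\Bigl(\frac{\lambda^2}a+\frac{\lambda^3}{a^2}\Bigr).
\]
Let $M^2$ be the larger of $1$ and the last bound. Suppose that $c_n(\lambda+a)\omega(a)<\delta^3$. Then on all but a fraction $2\delta$ of the cubes, $|g_1|\le\delta$ and $g_2+b$ satisfies the conclusion of Lemma~\ref{lem:poly}. If $\Bc_i(r)$ lies inside such a cube, the $i$-th oscillation is at most $2\delta+TMr(ms^n)^{-1/n}$. Every other oscillation is at most $2$.

The ball fails to lie inside a single cube with probability at most $2nr(ms^n)^{-1/n}$. Let $m_Q$ be the number of sample points in $Q$. Whatever $g$ and $b$ are, the exceptional cubes contain at most $(2\delta s^{-n}\sum_Qm_Q^2)^{1/2}$ points. Since $\E\sum_Qm_Q^2\le m+m^2s^n$, this bound has mean at most $(2\sqrt\delta+o(1))m$. Altogether,
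\[
\limsup_mO_m(r)\le2\delta+4\sqrt\delta+(TM+4n)\,r\lambda^{-1/n}.
\]
For (1), take $\lambda=1$ and $a$ small, then let $r\to0$, and then $\delta\to0$. For (2), given $\lambda$ take $a$ so large that $M=1$, then let $\lambda\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{The Excess Risk of Global Minimizers}

\begin{theorem}\label{thm:neg}
Under Assumption~\ref{ass:flip} there is $\epsilon>0$ such that, with probability tending to one, every $(f,\db,b)$ with $J_C(f,\db,b)\le J_C^*+\epsilon m$ satisfies $\Rc(\tilde f)\ge\Rc^*+\epsilon$.
\end{theorem}

\begin{proof}
Let $V^\eta(\db,b)$ be the infimum of $J_C(f,\db,b)$ over the functions $f$ with
\[
\vol\{\xb\in\Omega:y^*(\xb)\tilde f(\xb)\le-\tfrac18\}\le\eta .
\]
This class is deterministic, and it is nonempty by density. We claim that for some $\eta>0$,
\begin{equation}\label{eq:claim}
\E V^\eta(\db,b)\ge\E J_C^*+\eta m\quad\text{for all large $m$ and all }(\db,b).
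\end{equation}
Granting this, \eqref{eq:conc} gives $\min_{\Nc_m}V^\eta\ge J_C^*+\eta m/2$ with probability tending to one. On that event, let $J_C(f,\db,b)\le J_C^*+\eta m/4$. For large $m$, the function $\tilde f'$ of Lemma~\ref{lem:net} must then have $y^*\tilde f'\le-\frac18$ on a set of volume more than $\eta$. There $y^*\tilde f<0$, so the excess risk is at least $(1-2p)\eta$.

Suppose that \eqref{eq:claim} fails for every $\eta$. Along a subsequence, there are then deterministic $(\db,b)$ and random $f$ with
\begin{equation}\label{eq:contra}
\E J_C(f,\db,b)\le\E J_C^*+o(m),\qquad\vol\{y^*\tilde f\le-\tfrac18\}\to0 .
\end{equation}
Since $J_C^*\le J_C(f,\db,b)$ and $J_C^*\le m$, we have $\|f\|_\db^2\le4m$ with probability tending to one.

Let $\nu_m$ be the probability measure with mass $d_\ell$ at $m\sigma_\ell^n$. Passing to a further subsequence, we may assume that $\nu_m\to\nu$ weakly on $[0,\infty]$. Choose $a_m\to0$ so slowly that $w=\nu_m([0,a_m])\to\nu(\{0\})$, and split $f=h+g$. Then $\omega(a)\le\nu((0,a])$, so Lemma~\ref{lem:flat}(1) applies to $\db^1$. Write $F(g)=F(g,\db,b)$. Lemmas~\ref{lem:narrow} and~\ref{lem:gain} give
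\begin{equation}\label{eq:Fopt}
\E F(g)\le\E\inf F+o(m),\qquad\E F(g)\le(Cp-c_1)m+o(m).
\end{equation}
We reach a contradiction in five steps.

\emph{Step 1: the expected number of $i$ with $y^*(\xb_i)\tilde g(\xb_i)\le-\frac12$ is $o(m)$.}
Fix $r>0$. Let $I$ consist of those such $i$ for which $\Bc_i(r)\subset\Omega$, the label $y^*$ is constant on $\Bc_i(r)$, and $\clip\tilde g$ stays within $\frac14$ of $\clip\tilde g(\xb_i)$ there. The others number at most $4mO_m(r)+o(m)$ on average. By the Cauchy--Schwarz inequality,
\[
\bigl(|I|\vol\Bc_1(r)\bigr)^2\le\vol\{y^*\tilde g\le-\tfrac14\}\int\Bigl(\sum_{i=1}^m1_{\Bc_i(r)}\Bigr)^2d\xb .
\]
The integral has bounded mean. The volume on the right tends to zero in probability, by \eqref{eq:contra} and the bound on $\int h^2$ in Lemma~\ref{lem:narrow}. So $|I|=o_P(m)$. Now let $r\to0$.

\emph{Step 2: $\nu(\{0\})>0$.}
Otherwise $w\to0$, and eventually $\psi_w=C$ on $(-\infty,\frac12]$. By Step 1, all but $o(m)$ flipped points then pay $C$. This contradicts \eqref{eq:Fopt}. In particular, $\psi_w$ has a Lipschitz constant $\Lambda$ independent of $m$.

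\emph{Step 3: $\nu((0,\infty))>0$.}
Otherwise Lemma~\ref{lem:flat}(2) applies. Cut $\Omega$ into cubes of side $s$ with $ms^n\to\lambda$, and let $t_Q$ be the value of $\clip\tilde g$ at the center of $Q$. Since $C<2$, we have $\psi_w\ge\psi_1=\psi_1\circ\clip$. Hence
\[
\E F(g)\ge\E\sum_Q\sum_{\xb_i\in Q}\psi_1(y_it_Q)-o(m).
\]
For fixed $t\in[-1,1]$ we have $\E[\psi_1(yt)\mid\xb]\ge Cp$. Indeed, either one of $\psi_1(\pm t)$ equals $C$, or the mean is $\frac12\E[(y-t)^2\mid\xb]\ge2p(1-p)\ge Cp$. Moreover, $\psi_1(yt)$ is an affine function of $y\in\{-1,1\}$ with slope at most $1$ in absolute value. Thus, for all $t\in[-1,1]$ at once,
\[
\sum_{\xb_i\in Q}\psi_1(y_it)\ge Cp\,\#\{i:\xb_i\in Q\}-\Bigl|\sum_{\xb_i\in Q}(y_i-\mu(\xb_i))\Bigr|.
\]
The last term has mean at most $\sqrt{ms^n}$. So $\E F(g)\ge(Cp-\lambda^{-1/2})m-o(m)$, which contradicts \eqref{eq:Fopt} for large $\lambda$.

A compact subset of $(0,\infty)$ contains a bounded number of the values $m\sigma_\ell^n$. Consequently there are $c_2>0$ and, for large $m$, a deterministic index $\ell$ that is not narrow and satisfies
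\[
d_\ell\ge c_2,\qquad c_2\le m\sigma_\ell^n\le1/c_2 .
\]

\emph{Step 4: a perturbed problem.}
Put $\theta=\min\{C,\frac18\}$, $\chi=\frac12(\theta-\psi_w)_+$ and $\bar\psi=\psi_w+\chi$. The function $\chi$ vanishes on $(-\infty,\frac12]$. The function $\bar\psi$ is $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:chi}
\bar\psi\le C,\qquad\bar\psi=\theta/2\ \text{ on }[1,\infty),\qquad\chi\ge\theta-\bar\psi .
\end{equation}
For $u$ of finite $\db^1$-norm define
\[
X(u)=\sum_{i\text{ flipped}}\chi(y_i\tilde u(\xb_i)),\qquad\bar F=F+X .
\]
The minima of $F$ and $\bar F$ are attained, by reduction to the span of the kernel sections at the data. Step 1 gives $\E X(g)=o(m)$. So by \eqref{eq:Fopt},
\begin{equation}\label{eq:Fbar}
\E[\min\bar F-\min F]=o(m),\qquad\E\min\bar F\le(Cp-c_1)m+o(m).
\end{equation}
Now draw $k$ further observations, where $k$ is a constant to be fixed below. Keep $\db$ and $b$ unchanged, and let $F^+,X^+,\bar F^+$ be the functionals of all $m+k$ points. Then $F^+\ge F$ and $\bar F^+\le\bar F+Ck$. So every minimizer $g^+$ of $\bar F^+$ satisfies
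\begin{equation}\label{eq:Xplus}
X^+(g^+)\le\min\bar F-\min F+Ck .
\end{equation}
The right side has mean $o(m)$. We show that the left side has mean at least $cm$.

\emph{Step 5: planting a cluster.}
Let $g_0$ minimize $\bar F$, so that $\|g_0\|_{\db^1}^2\le2Cm\le4m$. We have $\psi_w=C$ on $(-\infty,1-\sqrt{2C}]$. By \eqref{eq:Fbar}, on average at least $c_1m/2$ flipped points therefore satisfy $y_i\tilde g_0(\xb_i)>1-\sqrt{2C}$. Note that $1-\sqrt{2C}>-1$.

Call a flipped point $i\le m$ an \emph{anchor} if
\begin{itemize}
\item $\Bc_i(r)\subset\Omega$ and $y^*$ is constant on this ball,
\item $y_i\tilde g_0>-1$ on this ball, and
\item $\sum_{j\le m}\kappa_\ell(\xb_i,\xb_j)\le T$.
\end{itemize}
The last sum has bounded mean. By Lemma~\ref{lem:flat}(1) and Markov's inequality, we can fix a small $r$ and a large $T$ such that the expected number of anchors is at least $c_1m/4$ for large $m$. We also take $(3r)^n\le c_2$. Then $\kappa_\ell(\xb_i,\cdot)\ge\frac12$ on $\Bc_i(3r)$. For an anchor, this larger ball thus contains at most $2T$ of the first $m$ points.

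For an anchor $i$ put $u=4y_i\kappa_\ell(\cdot,\xb_i)$. Then $y_i(\tilde g_0+u)\ge1$ on $\Bc_i(r)$. By minimality of $g_0$ and the parallelogram law,
\[
\bar F(g_0+u)-\bar F(g_0)\le\bar F(g_0+u)+\bar F(g_0-u)-2\bar F(g_0)\le\frac{16}{c_2}+8\Lambda T=:T'.
\]
None of these constants depends on $k$. We now fix an integer $k\ge2(T'+1)/\theta$.

Let $\mathcal E$ be the event that, for some anchor $i$, all $k$ new points are flipped and lie in $\Bc_i(r)$. On $\mathcal E$ they all have the label $y_i$. The competitor $g_0+u$ then gives $\min\bar F^+\le\min\bar F+T'+k\theta/2$. So the total $\bar\psi$-loss of the new points at any minimizer $g^+$ is at most $T'+k\theta/2$. By \eqref{eq:chi},
\begin{equation}\label{eq:planted}
\sum_{j>m}\chi(y_j\tilde g^+(\xb_j))\ge k\theta/2-T'\ge1 .
\end{equation}
A point of $\Omega$ lies in at most $2T$ anchor balls. Hence
\[
\Pr(\mathcal E)\ge\frac{c_1m}{8T}\bigl(p\vol\Bc_1(r)\bigr)^k\ge cm^{1-k}.
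\]

Call a $k$-element set $Z\subset\{1,\dots,m+k\}$ a \emph{cluster} if
\begin{itemize}
\item its points are flipped and have mutual distances at most $2rm^{-1/n}$,
\item each of them has at most $2T+k$ of the $m+k$ points within that distance, and
\item every minimizer $g^+$ of $\bar F^+$ satisfies $\sum_{j\in Z}\chi(y_j\tilde g^+(\xb_j))\ge1$.
\end{itemize}
On $\mathcal E$ the new points form a cluster, by \eqref{eq:planted}. The definition is invariant under permutations of the observations. So the expected number of clusters is at least $\binom{m+k}{k}cm^{1-k}\ge c'm$. Each index belongs to at most $2^{2T+k}$ clusters, and therefore $\E X^+(g^+)\ge2^{-2T-k}c'm$. This contradicts \eqref{eq:Fbar} and \eqref{eq:Xplus}, and \eqref{eq:claim} follows.
\end{proof}

\begin{remark}
Fix $C\ne2$, and consider uniform inputs with random flips of a sufficiently small positive rate, as in Assumption~\ref{ass:flip}. By Theorems~\ref{thm:pos} and~\ref{thm:neg}, global minimizers cannot both reject a positive fraction of the wrong labels and be consistent. For $C>2$ they fit almost all of these labels, and for $C<2$ they are inconsistent.
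\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how the global minimizers of the \MKL\ with dyadic Gaussian bandwidths respond to a small amount of label noise, for every fixed $C\ne2$. They are consistent for $C>2$, although they nearly interpolate, and they are inconsistent for $C<2$. For $C\ge4$, consistency holds for every distribution with an input density.

Several questions remain. Our arguments do not cover $C=2$, and for $2<C<4$ Theorem~\ref{thm:pos} needs small noise. We expect consistency at all noise levels throughout $C\ge2$, but we have not proved it. The excess risk in Theorem~\ref{thm:neg} comes from a compactness argument, so we have no estimate of its size. Finally, the theorems concern global and nearly global minimizers. Whether the local minimizers sought by the ADMM algorithm of \citet{zhushi} show the same transition is open.

\end{document}
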